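# A short convergence proof for hybrid conjugate gradient methods with the generalized Wolfe line search

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Kong (2016) introduced a hybrid of the DY and HS conjugate gradient methods with a generalized Wolfe line search. Their main theorem states that $\liminf_{k\to\infty}\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous. We prove this theorem from one linear identity and the triangle inequality, without the Zoutendijk condition or a recursion for $\|d_k\|^2$. The proof needs only a continuously differentiable objective that is bounded below, the standard Wolfe conditions, and a parameter $\beta_k=\theta_k\beta_k^{DY}$ with $0\le\theta_k\le a<1$. The same argument covers Xu and Kong's hybrid of FR and PRP under its own line search. If the gradient is also Lipschitz continuous on the initial level set, both methods reach $\|g_k\|<\varepsilon$ in $O(\varepsilon^{-2})$ steps.

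**Keywords:** Conjugate gradient, Hybrid method, Wolfe line search, Descent property, Global convergence

## Background

### The conjugate gradient method

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. To solve

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

a conjugate gradient method starts from a point $x_1$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{3}$$

where $g_k=\nabla f(x_k)$. The norm is Euclidean, and we write

$$f_k=f(x_k),\qquad y_k=g_{k+1}-g_k,\qquad \delta_k=-g_k^Td_k .$$

### Selection of step size

Fix $\mu>0$ and $0\le\sigma_1<1$. The standard Wolfe conditions (Wolfe 1969) are

$$f_k-f_{k+1}\ge\mu\alpha_k\delta_k, \tag{4}$$

$$g_{k+1}^Td_k\ge-\sigma_1\delta_k. \tag{5}$$

Adding $\delta_k$ to both sides of (5) gives

$$d_k^Ty_k\ge(1-\sigma_1)\delta_k. \tag{6}$$

Such steps exist whenever $\mu\le\sigma_1$, $\delta_k>0$ and $f$ is bounded below. One example is the first $\alpha>0$ at which $\nabla f(x_k+\alpha d_k)^Td_k=-\mu\delta_k$. This step also satisfies the additional upper bounds in (11) and (16) below.

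### Selection of search direction

The direction $d_k$ is a descent direction when $\delta_k>0$. Our proof rests on a quantitative form of this property:

$$\delta_k\ge c\|d_k\|>0. \tag{7}$$

We show that (7) holds with a fixed $c>0$ for as long as the gradients stay away from zero. We then show that the Wolfe conditions do not allow it to hold forever.

### Selection of the parameter $\beta_k$

We need the Fletcher–Reeves, Polak–Ribière–Polyak, Hestenes–Stiefel and Dai–Yuan parameters:

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

Dai and Yuan (1999) proved that the DY method converges under (4) and (5) when $f$ is bounded below and has a Lipschitz gradient. Dai and Yuan (2001) extended this to $\beta_k=\theta_k\beta_k^{DY}$ with $-\frac{1-\sigma_1}{1+\sigma_1}\le\theta_k\le1$. That range contains the DY–HS hybrid of Xu and Kong, and their argument is the simplest earlier proof of Xu and Kong's theorem that we know.

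That argument first establishes descent and the bound $|\beta_k|\le\delta_k/\delta_{k-1}$. It then squares (3), divides by $\delta_k^2$ and completes a square to obtain

$$\frac{\|d_k\|^2}{\delta_k^2}\le\frac{\|d_{k-1}\|^2}{\delta_{k-1}^2}+\frac1{\|g_k\|^2}. \tag{8}$$

If the gradients stay away from zero, comparison with the harmonic series gives $\sum\delta_k^2/\|d_k\|^2=\infty$. This contradicts the condition of Zoutendijk (1970), which is proved separately from the Lipschitz assumption.

Xu and Kong (2016) also use a squared recursion and the Zoutendijk condition. Their final recursion has the denominator $(d_{k-1}^Ty_{k-1})^2$ but is iterated as though it were $\delta_{k-1}^2$, so that step needs repair.

Narayanan and Kaelo (2021) study a related linear hybrid of DY and HS. Multiples of $\beta_k^{FR}$ and $\beta_k^{DY}$ by a factor below one were analyzed for vector optimization by Lucambio Pérez and Prudente (2018). Their recent unified treatment of FR and DY (Lucambio Pérez and Prudente 2026) again uses a squared recursion, a Lipschitz assumption and the Zoutendijk condition.

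Several ingredients of our proof come from earlier work.

- Identity (13) below reduces at $\theta_k=1$ to the relation $\beta_k^{DY}=\delta_k/\delta_{k-1}$ of Dai and Yuan (1999).
- Estimating $\|d_k\|$ by the triangle inequality is familiar; see, for example, Hager and Zhang (2005).
- Combining (4) and (5) with continuity of the gradient is a classical device going back to Wolfe (1969). Li et al. (2022) use it for a different conjugate gradient method, in which $\beta_k$ is truncated to enforce an angle condition.
- Bounding the length of the path by the decrease of $f$ is also standard; see Absil et al. (2005).

The observation we add is that (13) and the triangle inequality have the same coefficient $\beta_k$, so (7) passes directly from one iteration to the next. We have not found this induction in the literature. No result cited above is used in the proofs.

## Hybrid conjugate gradient method of DY and HS

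### Preliminaries

Xu and Kong take

$$\beta_k^{(1)}=\begin{cases}a_1\beta_k^{DY}+a_2\beta_k^{HS}&\text{if }|g_k^Tg_{k-1}|<\|g_k\|^2,\\ 0&\text{otherwise,}\end{cases} \tag{9}$$

with constants $a_1,a_2,\sigma_2\ge0$ satisfying

$$0<a:=a_1+2a_2<\frac1{1+\sigma_2}. \tag{10}$$

Their generalized Wolfe line search consists of (4) and

$$-\sigma_1\delta_k\le g_{k+1}^Td_k\le\begin{cases}\sigma_2\delta_k&\text{if }g_{k+1}^Td_k\ge0,\\ \sigma_2d_k^Ty_k&\text{otherwise.}\end{cases} \tag{11}$$

We use only the left inequality of (11), which is (5).

In the first case of (9), put $\theta_k=a_1+a_2\bigl(1-g_k^Tg_{k-1}/\|g_k\|^2\bigr)$. The factor multiplying $a_2$ lies in $(0,2)$. In the second case, put $\theta_k=0$. Then $\beta_k=\beta_k^{(1)}$ satisfies

$$\beta_k=\theta_k\beta_k^{DY},\qquad 0\le\theta_k\le a<1. \tag{12}$$

Their method is therefore an instance of the following algorithm.

**Algorithm**

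Step 1: Take $x_1\in\mathbb R^n$ and set $k=1$.

Step 2: Stop if $g_k=0$. Otherwise form $d_k$ by (3), with any $\beta_k$ satisfying (12) when $k\ge2$.

Step 3: Find $\alpha_k>0$ satisfying (4) and (5), and form $x_{k+1}$ by (2). Increase $k$ by one and return to Step 2.

### The descent property

**Assumption A.** The function $f$ is continuously differentiable and bounded below on $\mathbb R^n$.

Assumption H of Xu and Kong requires $f$ to be continuously differentiable, the level set $\mathcal L=\{x:f(x)\le f_1\}$ to be bounded, and $\nabla f$ to be Lipschitz continuous near $\mathcal L$. It implies Assumption A, because $f$ attains its global minimum on the compact set $\mathcal L$.

**Lemma 1** *Let $\varepsilon>0$ and $c=(1-a)\varepsilon$. If the Algorithm has $\|g_j\|\ge\varepsilon$ for all $j\le k$, then $d_k$ is well defined and $\delta_k\ge c\|d_k\|>0$.*

*Proof* We use induction on $k$. For $k=1$ we have $\delta_1=\|g_1\|^2\ge\varepsilon\|d_1\|>0$.

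Let $k\ge2$ and suppose that the claim holds for $k-1$. By (6), $d_{k-1}^Ty_{k-1}>0$, so $\beta_k$ is well defined and nonnegative. Substituting $g_k^Td_{k-1}=d_{k-1}^Ty_{k-1}-\delta_{k-1}$ into $\delta_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}$ and using (12) gives

$$\delta_k=(1-\theta_k)\|g_k\|^2+\beta_k\delta_{k-1}. \tag{13}$$

The induction hypothesis and the triangle inequality in (3) now give

$$\delta_k\ge c\|g_k\|+c\beta_k\|d_{k-1}\|\ge c\|d_k\|.$$

The middle expression is positive, so $\delta_k>0$ and $d_k\ne0$. ∎

Taking $\varepsilon=\min_{j\le k}\|g_j\|$ shows that every direction generated by the Algorithm is a descent direction.

### Global convergence

**Theorem 2** *Under Assumption A, the Algorithm either stops at a stationary point or generates a sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*In particular, this holds for the hybrid method (9), (10) with the line search (4), (11) under Assumption H, which is Theorem 3 of Xu and Kong (2016).*

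*Proof* Otherwise there is an $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Inserting Lemma 1 into (4) and (6), and using $d_k^Ty_k\le\|d_k\|\|y_k\|$, we obtain

$$f_k-f_{k+1}\ge\mu c\,\|x_{k+1}-x_k\|,\qquad \|g_{k+1}-g_k\|\ge(1-\sigma_1)c. \tag{14}$$

Since $f$ is bounded below, the first inequality gives $\sum\|x_{k+1}-x_k\|<\infty$, so $\{x_k\}$ converges. Since $\nabla f$ is continuous, $\{g_k\}$ converges too. This contradicts the second inequality. ∎

The Lipschitz assumption is needed only for a rate.

**Corollary 3** *Suppose that Assumption A holds and that $\nabla f$ is Lipschitz continuous on $\mathcal L$ with constant $L>0$. For every $\varepsilon>0$, the Algorithm reaches a point with $\|g_k\|<\varepsilon$ after at most*

$$\frac{L\,(f_1-\inf f)}{\mu(1-\sigma_1)(1-a)^2\,\varepsilon^2}$$

*steps.*

*Proof* The iterates lie in $\mathcal L$. Every step taken before such a point is reached satisfies (14), so

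$$f_k-f_{k+1}\ge\frac{\mu c}{L}\|g_{k+1}-g_k\|\ge\frac{\mu(1-\sigma_1)c^2}{L}.$$

The total decrease is at most $f_1-\inf f$. ∎

## Hybrid conjugate gradient method of FR and PRP

The second method of Xu and Kong replaces DY and HS in (9) by FR and PRP, and keeps (10). Its parameter is thus $\beta_k^{(2)}=\theta_k\beta_k^{FR}$, with the same $\theta_k\in[0,a]$ as before. Its line search is (4) together with

$$-\sigma_1m_k\le g_{k+1}^Td_k\le\sigma_2m_k,\qquad m_k=\min\{\delta_k,\|g_k\|^2\}. \tag{15}$$

Condition (15) implies (5) and

$$g_{k+1}^Td_k\le\sigma_2\|g_k\|^2, \tag{16}$$

while (10) implies $a<1$ and $a\sigma_2<1$. The next theorem therefore includes this method, whose convergence Xu and Kong assert without a separate proof.

**Theorem 4** *Suppose that Assumption A holds. Consider (2), (3) with $\beta_k=\theta_k\beta_k^{FR}$, where $0\le\theta_k\le a<1$, $\sigma_2\ge0$ and $a\sigma_2<1$. Let the steps satisfy (4), (5) and (16). Then $\delta_k\ge(1-a\sigma_2)\|g_k\|^2$ for every $k$, and either some $g_k$ vanishes or $\liminf_{k\to\infty}\|g_k\|=0$. Under the Lipschitz assumption of Corollary 3, the bound there holds after division by $(1-a\sigma_2)^2$.*

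*Proof* We have $\delta_1=\|g_1\|^2$. For $k\ge2$, (16) gives

$$\delta_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}\ge(1-a\sigma_2)\|g_k\|^2.$$

The definition of $\beta_k$ can be written as

$$\|g_k\|^2=(1-\theta_k)\|g_k\|^2+\beta_k\|g_{k-1}\|^2,$$

which is (13) with $\|g_k\|^2$ in place of $\delta_k$. Suppose that $\|g_j\|\ge\varepsilon$ for all $j\le k$, and let $c=(1-a)\varepsilon$. Starting from $\|g_1\|^2\ge c\|d_1\|$, induction gives

$$\|g_k\|^2\ge c\|g_k\|+c\beta_k\|d_{k-1}\|\ge c\|d_k\|.$$

Hence (7) holds with the constant $(1-a\sigma_2)c$. The proofs of Theorem 2 and Corollary 3 use the directions only through (7), so they apply with this constant. ∎

## Conclusion

The main theorem of Xu and Kong follows from Lemma 1 and the two inequalities (14). Compared with the proof through (8), descent and the bound on the directions come from a single linear induction. The squared recursion, the harmonic series and the Zoutendijk lemma are all removed. The hypotheses are also weaker: for the DY–HS hybrid we need no Lipschitz constant, no bounded level set and no upper bound in (11), and condition (10) relaxes to $a_1+2a_2<1$.

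The argument does use $0\le\theta_k\le a<1$, which holds for every parameter choice that Xu and Kong allow. It does not cover the pure DY method or the negative values of $\theta_k$ treated by Dai and Yuan (2001).

## References

Absil PA, Mahony R, Andrews B (2005) Convergence of the iterates of descent methods for analytic cost functions. SIAM J Optim 16:531–547

Dai YH, Yuan Y (1999) A nonlinear conjugate gradient method with a strong global convergence property. SIAM J Optim 10:177–182

Dai YH, Yuan Y (2001) An efficient hybrid conjugate gradient method for unconstrained optimization. Ann Oper Res 103:33–47

Hager WW, Zhang H (2005) A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J Optim 16:170–192

Li B, Ni T, Zhang Z (2022) A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient. arXiv:2204.07930

Lucambio Pérez LR, Prudente LF (2018) Nonlinear conjugate gradient methods for vector optimization. SIAM J Optim 28:2690–2720

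Lucambio Pérez LR, Prudente LF (2026) On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617

Narayanan S, Kaelo P (2021) A linear hybridization of Dai–Yuan and Hestenes–Stiefel conjugate gradient method for unconstrained optimization. Numer Math Theor Meth Appl 14:527–539

Wolfe P (1969) Convergence conditions for ascent methods. SIAM Rev 11:226–235

Xu X, Kong FY (2016) New hybrid conjugate gradient methods with the generalized Wolfe line search. SpringerPlus 5:881

Zoutendijk G (1970) Nonlinear programming, computational methods. In: Abadie J (ed) Integer and nonlinear programming. North-Holland, Amsterdam, pp 37–86
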